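# A rescaled exponential penalty method for symmetric cone programming and a nearly matching lower bound for deterministic Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a subspace of a Euclidean Jordan algebra of rank $r$ contains an element with all eigenvalues in $[1,M]$. We ask how many Newton systems must be solved, in exact arithmetic, to find a point of the subspace in the interior of the symmetric cone. We give a rescaled exponential penalty method that uses $O((rM)^{1/3}\ln^4(2rM))$ systems. We also prove that, for every symmetric cone and every $M\ge4$, a deterministic method that accesses the subspace only through Newton systems needs at least $\lfloor\frac1{250}\min\{(rM)^{1/3},\sqrt r\}\rfloor$ of them, whatever positive definite operators it uses. Thus, in this model and up to factors polylogarithmic in $rM$, the new method is optimal for $4\le M\le\sqrt r$ and path following is optimal for larger $M$. The method also solves spectral norm approximation to relative accuracy $\varepsilon$ with $(r/\varepsilon)^{1/3}$ Newton systems, up to logarithmic factors. Even for $\ell_\infty$ regression, this improves the known bound $r^{1/3}\varepsilon^{-2/3}$ in terms of the number $r$ of residuals.

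**Key words.** Symmetric cone optimization, exponential penalty, proximal point algorithm, Newton's method, oracle complexity.

## 1 Introduction

Linear, second-order cone and semidefinite programs are all instances of symmetric cone programming. On a cone of rank $r$, interior point methods solve them with $O(\sqrt r)$ Newton steps per digit of accuracy [14, 27, 30]. A classical alternative is the exponential multiplier method [34], which was extended to semidefinite programs by Doljansky and Teboulle [11] and to all symmetric cones by Chen and Pan [6]. Its subproblems are smooth and unconstrained, so Newton's method applies to them. The analysis in [6] assumes that they are solved exactly and does not count Newton steps. Two questions are therefore left open. Can an exponential penalty do with fewer Newton steps than an interior point method? And how few can any method do with?

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with unit element $e$ and symmetric cone $\mathcal K$. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ y$ if $x-y\in\mathrm{int}(\mathcal K)$. Let $\mathbb L=\mathrm{span}\{a_1,\dots,a_m\}\subseteq\mathbb V$ and $M\ge1$. Our basic problem is

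$$\text{find } x\in\mathbb L \text{ with } x\succ0,\quad\text{given that some } x^*\in\mathbb L \text{ satisfies } e\preceq x^*\preceq Me. \tag{1}$$

For semidefinite cones, this is a linear matrix inequality that has a solution with condition number at most $M$. Nothing is assumed about the size or conditioning of the $a_i$. A closely related problem is the approximation of a given $c\in\mathbb V$ in the spectral norm:

$$\text{find } x\in\mathbb L \text{ with } \|c-x\|_\infty\le(1+\varepsilon)\min_{u\in\mathbb L}\|c-u\|_\infty. \tag{2}$$

By a *Newton system* we mean the computation of

$$h=\operatorname*{argmin}_{u\in\mathbb L}\Big\{\tfrac12\langle u,\mathcal Du\rangle-\langle g,u\rangle\Big\}, \tag{3}$$

where $g\in\mathbb V$ and $\mathcal D$ is a self-adjoint positive definite operator on $\mathbb V$. If $Ay=\sum_iy_ia_i$, then $h=Ay$ with $A^*\mathcal DAy=A^*g$. This is the main operation of barrier methods, of Newton-based multiplier methods and of iteratively reweighted least squares.

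We first recall what is known, writing $\tilde O$ to suppress logarithmic factors. Path following solves (1) and (2) with $\tilde O(\sqrt r)$ Newton systems; see also [9] for a polynomial smoothing Newton method. For the nonnegative orthant, (2) is $\ell_\infty$ regression. There the exponent $1/3$ appeared in the maximum flow algorithm of Christiano et al. [7]. Later work [12, 5] reached $\tilde O(r^{1/3}\varepsilon^{-2/3})$ systems, and a similar bound holds for maxima of Euclidean norms [23]. For the semidefinite cone, the published bounds in terms of $r$ that we know of are of order $\sqrt r$, even at fixed accuracy [26]. A different line of work replaces $r$ by $\dim\mathbb L$ [16, 19, 31].

Lower bounds have been proved for particular interior point methods [33], for the ball oracle [5], and for matrix games accessed by matrix-vector products [18], where they are matched in [17]. They do not apply to methods that may choose the operator in (3) freely.

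This paper answers the two questions for (1) and (2), up to logarithmic factors, for deterministic methods that access $\mathbb L$ only through (3) and work in exact arithmetic. Let $\mathcal N(\mathcal K,M)$ be the least number of Newton systems with which such a method can solve every instance of (1). We prove that, for every symmetric cone of rank $r$ and every $M\ge4$,

$$\Big\lfloor\tfrac1{250}\min\big\{(rM)^{1/3},\sqrt r\big\}\Big\rfloor\ \le\ \mathcal N(\mathcal K,M)\ \le\ C\min\big\{(rM)^{1/3}\ln^4(2rM),\ \sqrt r\ln(2M)\big\}, \tag{4}$$

where $C$ is an absolute constant. The term $\sqrt r\ln(2M)$ is the classical path-following bound. In the same model, (2) with $\varepsilon\le1/2$ has complexity $\min\{(r/\varepsilon)^{1/3},\sqrt r\}$ up to factors polylogarithmic in $r/\varepsilon$. So in the known bound $r^{1/3}\varepsilon^{-2/3}$, the exponent of $r$ cannot be lowered at fixed accuracy, while the exponent of $1/\varepsilon$ can be halved. We also obtain an upper bound for symmetric cone linear programs with bounded optimal slack. Finally, we show that the exponent $(p-2)/(3p-2)$ of Adil et al. [1] for $\ell_p$ regression with $p>2$ is optimal in this model.

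Our method differs from the multiplier method of [6] in two ways. It averages exponential penalties so that the result is logarithmic on the feasible side, as modified barriers are [29]. It also carries information between subproblems by rescaling the cone, as interior point and projection-and-rescaling methods do [28]. The key observation is that the logarithmic branch keeps the trace of the rescaled solution at $\tilde O(r)$. Its squared norm is then $\tilde O(rM)$ instead of $rM^2$. The subproblems are solved by the accelerated proximal scheme of Monteiro and Svaiter [24], at a cost equal to the power $2/3$ of that norm, as in [5, 10]. The lower bound uses a resisting oracle in the sense of [25], together with a reweighting lemma from [8] and devices from discrepancy theory [20, 22].

Section 2 fixes the notation and the model. Section 3 introduces the penalty and the algorithm, and Section 4 proves the upper bounds. The lower bounds are proved in Section 5, and Section 6 contains some final remarks.

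## 2 Preliminaries on Euclidean Jordan algebras and Newton systems

We refer to [13] for the following facts. The inner product on $\mathbb V$ is $\langle x,y\rangle=\mathrm{tr}(x\circ y)$, and $\mathcal K$ is self-dual. Every $x$ has a spectral decomposition $x=\sum_{j=1}^r\lambda_j(x)c_j$, where the Jordan frame $\{c_1,\dots,c_r\}$ is orthonormal and sums to $e$. We let $\|x\|_p$ be the $\ell_p$ norm of the vector of eigenvalues. Thus $\|x\|:=\|x\|_2$ is the norm of the inner product.

For a scalar function $\varphi$, put $\varphi(x)=\sum_j\varphi(\lambda_j(x))c_j$. If $\varphi$ is smooth, then $x\mapsto\mathrm{tr}\,\varphi(x)$ is twice continuously differentiable with gradient $\varphi'(x)$. Each eigenvalue of its Hessian is one of the divided differences $\varphi'[\lambda_i(x),\lambda_j(x)]$ of $\varphi'$; see [3, 32].

For $w\succ0$, let $\mathcal S_w$ be the quadratic representation of $w^{-1/2}$. For symmetric matrices, $\mathcal S_wx=w^{-1/2}xw^{-1/2}$. This operator is self-adjoint, maps $\mathcal K$ onto itself, and satisfies

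$$\mathcal S_ww=e,\qquad \mathcal S_we=w^{-1},\qquad x^{-1}=\mathcal S_w\big((\mathcal S_wx)^{-1}\big)\quad\forall\,x\succ0. \tag{5}$$

Also, $x\succeq y\succ0$ implies $x^{-1}\preceq y^{-1}$. The next lemma reduces computations along a line to the matrix case.

**Lemma 2.1** *For any $v,h\in\mathbb V$, there are real symmetric $r\times r$ matrices $X,Y$ such that $sv+th$ and $sX+tY$ have the same eigenvalues for all $s,t\in\mathbb R$.*

**Proof.** We use the following theorem from [15, 21]. Let $P$ be a real form of degree $r$ on $\mathbb R^3$ such that $P(1,0,0)=1$ and $P(\cdot,s,t)$ has only real roots for all real $s,t$. Then $P(z,s,t)=\det(zI+sX+tY)$ for some real symmetric $r\times r$ matrices $X,Y$. Apply this to $P(z,s,t)=\det(ze+sv+th)$. $\square$

**Definition 2.1** *A Newton-type method is an algorithm that knows $\mathbb V$ and all problem data except $\mathbb L$. It accesses $\mathbb L$ only by calls: it chooses $(\mathcal D,g)$, depending on earlier answers, and receives the vector (3). Arithmetic is exact, and only calls are counted.*

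The answer $h$ is characterized by $h\in\mathbb L$ and $g-\mathcal Dh\in\mathbb L^\perp$. A call with $\mathcal D=I$ is an orthogonal projection onto $\mathbb L$.

**Lemma 2.2** *Let $E$ be a known injective linear map into a Euclidean space. If $E$ is defined on $\mathbb V$, a call for $E(\mathbb L)$ costs one call for $\mathbb L$. If $E$ is defined on $\mathbb V\times\mathbb R$, a call for $E(\mathbb L\times\mathbb R)$ costs two calls for $\mathbb L$.*

**Proof.** Composing the quadratic function with $E$ gives a known strictly convex quadratic function. This proves the first claim. In the second case, the minimizer over $x\in\mathbb L$ for fixed $t\in\mathbb R$ is an affine function of $t$. Two calls determine it, and it remains to minimize over $t$. $\square$

For comparison, we record the classical bound in this model.

**Proposition 2.1** $\mathcal N(\mathcal K,M)=O(\sqrt r\ln(2M))$.

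**Proof.** Consider maximizing $\tau$ over $(x,\tau)\in\mathbb L\times\mathbb R$ subject to $\tau e\preceq x\preceq e$. The optimal value is at least $1/M$. The function $B(x,\tau)=-\ln\det(x-\tau e)-\ln\det(e-x)$ is a $2r$-self-concordant barrier [14], and $(0,-1)$ minimizes $B(x,\tau)-t\tau$ for $t=r$. The short-step method [27] multiplies $t$ by $1+\Omega(1/\sqrt r)$ in each Newton step and keeps the objective within $O(r/t)$ of the optimum. Hence $\tau>0$ after $O(\sqrt r\ln(2M))$ steps. Each step costs two calls by Lemma 2.2. $\square$

## 3 A rescaled exponential penalty method

The penalty we use is an average of the exponential penalties $(\exp(-st)-1)/s$:

$$\psi(t):=\int_0^1\frac{\exp(-st)-1}{s}\,ds,\qquad \chi(t):=-\psi'(t)=\int_0^1\exp(-st)\,ds.$$

For a parameter $0<\nu\le1$, define

$$\phi(t):=\psi(t)+\frac\nu2t^2+\frac4\nu,\qquad f(v):=\mathrm{tr}\,\phi(v)\quad(v\in\mathbb V). \tag{6}$$

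The constant $4/\nu$ only serves to simplify the estimates below.

**Lemma 3.1** *For all $t\in\mathbb R$, the following hold.*

**(a)** $t\chi(t)=1-\exp(-t)$ *and* $\chi(t)\ge1/(1+\max\{t,0\})$.

**(b)** $\phi(t)\ge2/\nu$, $\ |\phi'(t)|\le\phi(t)$, $\ \nu\le\phi''(t)\le\phi(t)$ *and* $|\phi'''(t)|\le\phi''(t)$.

**Proof.** (a) The identity follows by integration. For $t\le0$ we have $\chi(t)\ge1$. For $t>0$, use $\exp(-t)\le1/(1+t)$.

(b) Differentiation under the integral gives $|\psi'''|\le\psi''\le\chi$. Hence $|\phi'''|\le\phi''$ and $\nu\le\phi''\le\chi+1$.

If $t\le0$, then $\psi(t)\ge\chi(t)-1\ge0$, so $\phi(t)\ge4/\nu$ and $\phi(t)\ge\chi(t)+\nu t^2/2+3$. The last quantity bounds both $|\phi'(t)|=\chi(t)+\nu|t|$ and $\phi''(t)$.

If $t\ge0$, then $\chi(t)\le1$ and $\psi(t)\ge-t$. Since $\nu t^2/2+2/\nu\ge2t$, we get $\phi(t)\ge t+2/\nu$, whereas $|\phi'(t)|\le1+t$ and $\phi''(t)\le2$. $\square$

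These inequalities pass to $f$. Part (c) below is a self-concordance property of the kind introduced by Bach [2]. It controls the Hessian only in the direction of motion, which will be enough.

**Proposition 3.1** *Let $f$ be given by (6), and let $u,v,h\in\mathbb V$.*

**(a)** $\|\nabla f(v)\|\le f(v)$ *and* $\nu I\preceq\nabla^2f(v)\preceq f(v)I$.

**(b)** $f(u)\le f(v)\exp(\|u-v\|)$.

**(c)** *The function $q(t)=f(v+th)$ is smooth and satisfies $|q'''(t)|\le6\|h\|\,q''(t)$.*

**Proof.** (a) We have $\|\nabla f(v)\|\le\sum_j|\phi'(\lambda_j(v))|\le f(v)$. Each eigenvalue of $\nabla^2f(v)$ equals $\phi''(t)$ for some $t$ between the extreme eigenvalues of $v$. For such $t$, convexity and positivity of $\phi$ give $\phi''(t)\le\phi(t)\le f(v)$.

(b) By part (a), $\ln f$ is $1$-Lipschitz.

(c) It suffices to treat $t=0$. By Lemma 2.1, $q(t)=\mathrm{Tr}\,\phi(X+tY)$ with $\|Y\|_F=\|h\|$, and we may take $X=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Put $m_{ij}=\phi'[\lambda_i,\lambda_j]>0$. The standard formulas for derivatives of matrix functions [4] give

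$$q''(0)=\sum_{i,j}m_{ij}Y_{ij}^2,\qquad q'''(0)=2\sum_{i,j,k}\phi'[\lambda_i,\lambda_j,\lambda_k]\,Y_{ij}Y_{jk}Y_{ki}.$$

For $\alpha\le\beta\le\gamma$ with $\alpha<\gamma$, the second divided difference is

$$\phi'[\alpha,\beta,\gamma]=\frac1{\gamma-\alpha}\int_\alpha^\gamma k(t)\phi'''(t)\,dt,$$

where $k$ is the hat function with peak value $1$ at $\beta$. Hence $|\phi'[\alpha,\beta,\gamma]|\le\phi'[\alpha,\gamma]$ by Lemma 3.1(b), and by continuity this also holds when $\alpha=\gamma$. Moreover, $\phi'[\alpha,\gamma]$ is a convex combination of $\phi'[\alpha,\beta]$ and $\phi'[\beta,\gamma]$, so it is at most the larger of them. Therefore

$$|\phi'[\lambda_i,\lambda_j,\lambda_k]|\le\sqrt{m_{ij}m_{ik}}+\sqrt{m_{ij}m_{jk}}+\sqrt{m_{ik}m_{jk}}.$$

Let $Z$ be the symmetric matrix with entries $\sqrt{m_{ij}}\,|Y_{ij}|$. Then

$$|q'''(0)|\le6\sum_{j,k}(Z^2)_{jk}|Y_{jk}|\le6\|Z\|_F^2\|Y\|_F=6\|h\|\,q''(0).\qquad\square$$

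For an affine subspace $\mathcal Z\subseteq\mathbb V$, let $\nabla_{\mathcal Z}$ denote the gradient of a function restricted to $\mathcal Z$. It is the orthogonal projection of the full gradient onto $\mathcal Z-\mathcal Z$. We now state the method for problem (1).

**Algorithm 3.1 (rescaled exponential penalty method)** *Set*

$$\ell=\ln(2r),\qquad\theta=\frac1{2(\ell+1)},\qquad\nu=\frac{\theta^2}{2M},\qquad\bar k=\lfloor\log_2(M/\theta)\rfloor+1,\qquad w^0=Me.$$

*For $k=1,\dots,\bar k$, let $\mathcal S=\mathcal S_{w^{k-1}}$ and $\mathcal Z=\{\mathcal S(x-e):x\in\mathbb L\}$. Use Algorithm 3.2, with $v^0=-\mathcal Se$ and $T=2(rM)^{1/3}$, to find $x^k\in\mathbb L$ such that*

$$\big\|\nabla_{\mathcal Z}f\big(\mathcal S(x^k-e)\big)\big\|\le\nu,$$

*and set $w^k=\frac12w^{k-1}+\theta x^k$. Return $w^{\bar k}-2^{-\bar k}Me$.*

Each subproblem is solved by an accelerated proximal algorithm with geometrically growing parameters.

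**Algorithm 3.2 (accelerated proximal algorithm)** *Given $v^0\in\mathcal Z$ and $T\ge2$, set $z^0=v^0$ and $\sigma_0=1/f(v^0)$. For $i=1,2,\dots$, set $\sigma_i=\frac T{T-1}\sigma_{i-1}$ and $\mu_i=\sigma_i/T^2$, and compute*

$$p^i=\Big(1-\frac1T\Big)v^{i-1}+\frac1Tz^{i-1},\qquad v^i=\mathrm{Prox}(p^i,\mu_i),\qquad z^i=z^{i-1}-T\mu_i\nabla_{\mathcal Z}f(v^i).$$

*Return $v^i$ as soon as $\|\nabla_{\mathcal Z}f(v^i)\|\le\nu$.*

It remains to define the inexact proximal step. For $p\in\mathcal Z$ and $\gamma\ge0$, put

$$F_\gamma(v):=f(v)+\frac\gamma2\|v-p\|^2.$$

A *damped Newton step* for $F_\gamma$ replaces $v\in\mathcal Z$ by $v+h/(1+6\|h\|)$, where $h$ is the Newton direction at $v$ of the restriction of $F_\gamma$ to $\mathcal Z$.

**Algorithm 3.3 (the step $\mathrm{Prox}(p,\mu)$)** *Let $\gamma_j=2^j/\mu$, and let $J$ be the least nonnegative integer with $\gamma_J\ge f(p)$. Start from $v=p$. For $j=J-1,J-2,\dots,0$, take damped Newton steps for $F_{\gamma_j}$ until $\|\nabla_{\mathcal Z}F_{\gamma_j}(v)\|\le\gamma_j$. Return $v$.*

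By Lemma 2.2, each Newton direction and each restricted gradient costs one call. For the nonnegative orthant, all the operators $\mathcal D$ that arise are diagonal.

## 4 Complexity analysis of the algorithm

We analyze the three loops from the inside out. All constants in $O(\cdot)$ are absolute. Write

$$\mathrm{gap}_\gamma(v):=F_\gamma(v)-\min_{\mathcal Z}F_\gamma.$$

**Lemma 4.1** *Let $v\in\mathcal Z$, let $h$ be the Newton direction for $F_\gamma$ at $v$, and let $\delta=\langle h,\nabla^2F_\gamma(v)h\rangle$.*

**(a)** *If $\gamma>0$ and $\delta>\gamma/144$, the damped Newton step decreases $F_\gamma$ by at least $\gamma/432$.*

**(b)** *If $\gamma>0$ and $\delta\le\gamma/144$, then $\mathrm{gap}_\gamma(v)\le2\delta$, and the step multiplies the gap by at most $5/6$.*

**(c)** *If $\gamma\ge0$, $\ 0<\beta\le3f(v)+\gamma$ and $\|\nabla_{\mathcal Z}F_\gamma(v)\|\ge\beta$, then $\mathrm{gap}_\gamma(v)\ge\beta^2/(6f(v)+2\gamma)$.*

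**Proof.** Proposition 3.1(c) also holds for $F_\gamma$. So for any direction $u$, the function $q(t)=F_\gamma(v+tu)$ satisfies

$$\exp(-6t\|u\|)\,q''(0)\le q''(t)\le\exp(6t\|u\|)\,q''(0)\qquad\forall\,t\ge0. \tag{7}$$

Take $u=h$ and $s=6\|h\|$. Then $q'(0)=-\delta$ and $q''(0)=\delta$. On $[0,1/(1+s)]$ we have $q''\le\exp(s/(1+s))\delta\le(1+s)\delta$. Since $\gamma\|h\|^2\le\delta$, for $\gamma>0$ the step decreases $F_\gamma$ by at least

$$\frac\delta{2(1+s)}\ge\frac\delta{2\big(1+6\sqrt{\delta/\gamma}\big)}. \tag{8}$$

(a) The right side of (8) increases with $\delta$ and equals $\gamma/432$ at $\delta=\gamma/144$.

(b) Let $v+u$ minimize $F_\gamma$ on $\mathcal Z$, and put $\kappa^2=\langle u,\nabla^2F_\gamma(v)u\rangle\ge\gamma\|u\|^2$. For this direction, $q'(1)=0$. The Cauchy–Schwarz inequality, (7) and Lemma 3.1(a) give

$$\kappa\sqrt\delta\ \ge\ -q'(0)=\int_0^1q''(t)\,dt\ \ge\ \kappa^2\chi(6\|u\|)\ \ge\ \frac{\kappa^2}{1+6\kappa/\sqrt\gamma}.$$

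Since $6\sqrt{\delta/\gamma}\le1/2$, it follows that $\kappa\le2\sqrt\delta$. By convexity, $\mathrm{gap}_\gamma(v)\le-q'(0)\le2\delta$. The decrease (8) is at least $\delta/3\ge\mathrm{gap}_\gamma(v)/6$.

(c) By Proposition 3.1(a) and (b), $\nabla^2F_\gamma\preceq(3f(v)+\gamma)I$ on the unit ball around $v$. A move of length $\beta/(3f(v)+\gamma)\le1$ along the negative restricted gradient gives the stated decrease. $\square$

**Proposition 4.1** *Algorithm 3.3 returns a point $v\in\mathcal Z$ with $\|\mu\nabla_{\mathcal Z}f(v)+v-p\|\le1$. The number of calls is*

$$O\big(1+\|v-p\|^2+\ln^2(1+\mu f(v))\big).$$

**Proof.** The current value of $F_\gamma(v)$ decreases in each step and does not increase when $\gamma$ is halved. Hence $f(v)\le f(p)$ at all iterates. Call a step *long* in case (a) of Lemma 4.1 and *short* in case (b).

Fix a level $j$. While its stopping test fails, Lemma 4.1(c) and $f(p)\le2^J\gamma_j$ show that the gap is at least $2^{-J-3}\gamma_j$. Before the first short step, the gap is at most $\gamma_j/72$. So the level has $O(J)$ short steps. It has finitely many long steps, since $F_{\gamma_j}\ge0$.

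Let $v_j$ be the last point of level $j$, and put $v_J=p$. The stopping test holds for each $j\le J$, because $\|\nabla_{\mathcal Z}f(p)\|\le f(p)\le\gamma_J$. For $j=0$, this is the asserted inequality. By strong convexity, it also gives $\mathrm{gap}_{\gamma_j}(v_j)\le\gamma_j/2$. Since $F_{\gamma_j}=F_{\gamma_{j+1}}-\frac{\gamma_j}2\|\cdot-p\|^2$, we obtain

$$F_{\gamma_j}(v_{j+1})-F_{\gamma_j}(v_j)\le\gamma_j\Big(1+\tfrac12\|v_j-p\|^2-\tfrac12\|v_{j+1}-p\|^2\Big).$$

Divide by $\gamma_j/432$ and sum over $j$. The sum telescopes, so there are at most $432J+216\|v_0-p\|^2$ long steps in all. The number of calls is therefore $O(J^2+\|v_0-p\|^2)$. Finally, if $J\ge1$, then

$$2^{J-1}<\mu f(p)\le\mu f(v_0)\exp(\|v_0-p\|)$$

by Proposition 3.1(b). This gives the stated bound. $\square$

The cost of a proximal step is thus essentially its squared length. The accelerated scheme controls the sum of these squares.

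**Proposition 4.2** *Let $\hat v$ minimize $f$ on $\mathcal Z$, let $\rho\ge\|v^0-\hat v\|$, and put $\Lambda=\ln\big(T(2+\rho)f(v^0)\big)$. Then Algorithm 3.2 stops after $O(T\Lambda^3+\rho^2/T^2)$ calls.*

**Proof.** Let $\Gamma_i=\sigma_i(f(v^i)-f(\hat v))+\frac12\|z^i-\hat v\|^2$ and $g=\nabla_{\mathcal Z}f(v^i)$. Note that

$$\sigma_i-\sigma_{i-1}=T\mu_i,\qquad\sigma_ip^i=\sigma_{i-1}v^{i-1}+T\mu_iz^{i-1}.$$

Convexity of $f$, applied at $v^i$ to the points $v^{i-1}$ and $\hat v$, gives

$$\sigma_if(v^i)-\sigma_{i-1}f(v^{i-1})-T\mu_if(\hat v)\le\sigma_i\langle g,v^i-p^i\rangle+T\mu_i\langle g,z^{i-1}-\hat v\rangle.$$

Adding the change of $\frac12\|z^i-\hat v\|^2$ and using Proposition 4.1, we get

$$\Gamma_i-\Gamma_{i-1}\le\frac{T^2}2\Big(\|\mu_ig+v^i-p^i\|^2-\|v^i-p^i\|^2\Big)\le\frac{T^2}2\Big(1-\|v^i-p^i\|^2\Big).$$

Since $\Gamma_0\le1+\rho^2/2$, it follows that

$$\Gamma_i+\frac{T^2}2\sum_{l=1}^i\|v^l-p^l\|^2\le B_i:=1+\frac{\rho^2+iT^2}2. \tag{9}$$

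In particular, $f(v^i)-f(\hat v)\le B_if(v^0)\exp(-i/T)$ and $f(v^i)\le2B_if(v^0)$.

If the algorithm does not stop at $v^i$, then $f(v^i)-f(\hat v)\ge\nu^2/(6f(v^i))$ by Lemma 4.1(c). Using $f(v^0)\ge2/\nu$ and $B_i\le(1+i/T)\exp(3\Lambda)$, we then have

$$\exp(i/T)\le12B_i^2f(v^0)^2/\nu^2\le3(1+i/T)^2\exp(10\Lambda).$$

So there are $O(T\Lambda)$ iterations. In each of them $\mu_if(v^i)\le2B_i\exp(2i/T)$, and hence $\ln(1+\mu_if(v^i))=O(\Lambda)$. By (9), the squared lengths $\|v^i-p^i\|^2$ sum to $O(\rho^2/T^2+T\Lambda)$. Summing the bound of Proposition 4.1 completes the proof. $\square$

We can now prove the first main result. The essential point is the last inequality in (10) below, which survives every rescaling.

**Theorem 4.1** *For every symmetric cone of rank $r$ and every $M\ge1$, Algorithm 3.1 solves problem (1) with $O\big((rM)^{1/3}\ln^4(2rM)\big)$ calls.*

**Proof.** Fix $x^*$ as in (1). We show by induction that

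$$w^k-2^{-k}Me\in\mathbb L,\qquad w^k\succeq\theta e,\qquad\big\langle(w^k)^{-1},x^*-e\big\rangle\le\frac{2r}\theta. \tag{10}$$

This is clear for $k=0$. Assume it for $w=w^{k-1}$, and let $\mathcal S$ and $\mathcal Z$ be as in iteration $k$. Put $v^*=\mathcal S(x^*-e)\in\mathcal Z$. By (5),

$$0\preceq v^*\preceq Mw^{-1}\preceq\frac M\theta e,\qquad\mathrm{tr}(v^*)=\langle w^{-1},x^*-e\rangle\le\frac{2r}\theta.$$

Consequently,

$$\|v^*\|^2\le\|v^*\|_\infty\,\mathrm{tr}(v^*)\le\frac{2rM}{\theta^2}=\frac r\nu. \tag{11}$$

Let $v\in\mathcal Z$ satisfy $\|\nabla_{\mathcal Z}f(v)\|\le\nu$. Since $\nabla f(v)=\nu v-\chi(v)$, Lemma 3.1(a) yields

$$\langle\nabla f(v),v-v^*\rangle=\langle\chi(v),v^*\rangle+\mathrm{tr}\exp(-v)-r+\frac\nu2\Big(\|v\|^2+\|v-v^*\|^2-\|v^*\|^2\Big).$$

The left side is at most $\nu\|v-v^*\|\le\frac\nu2(1+\|v-v^*\|^2)$. Together with (11), this gives

$$\langle\chi(v),v^*\rangle+\mathrm{tr}\exp(-v)+\frac\nu2\|v\|^2\le2r. \tag{12}$$

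All three terms on the left are nonnegative, and we use each of them.

Take $v=\mathcal S(x^k-e)$. The second term of (12) shows that $v\succeq-\ell e$. Therefore

$$\mathcal S(w^k-\theta e)=\tfrac12e+\theta v=\theta\big(v+(\ell+1)e\big)\succ0,$$

so $w^k\succ\theta e$. By Lemma 3.1(a), $\chi(t)\ge1/(t+\ell+1)$ for $t\ge-\ell$. Hence, by (5),

$$(w^k)^{-1}\preceq(w^k-\theta e)^{-1}=\theta^{-1}\mathcal S\Big(\big(v+(\ell+1)e\big)^{-1}\Big)\preceq\theta^{-1}\mathcal S\chi(v).$$

Pairing with $x^*-e\succeq0$ and using the first term of (12), we find

$$\big\langle(w^k)^{-1},x^*-e\big\rangle\le\theta^{-1}\langle\chi(v),v^*\rangle\le2r/\theta.$$

The first relation in (10) is immediate from the update, so the induction is complete. Since $2^{-\bar k}M<\theta$, the output lies in $\mathbb L\cap\mathrm{int}(\mathcal K)$.

It remains to count the calls. The third term of (12), applied to the exact minimizer, gives $\|\hat v\|\le2\sqrt{r/\nu}$. The starting point $v^0=-w^{-1}$ satisfies $\|v^0\|_\infty\le1/\theta$, so $\|v^0\|\le\sqrt{r/\nu}$. Thus Proposition 4.2 applies with

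$$\rho^2=9r/\nu=O\big(rM\ln^2(2r)\big).$$

Since $\ln\phi$ is $1$-Lipschitz, $f(v^0)\le(4r/\nu)\exp(1/\theta)$, and so $\Lambda=O(\ln(2rM))$. With $T=2(rM)^{1/3}$, each of the $\bar k=O(\ln(2rM))$ iterations costs $O((rM)^{1/3}\ln^3(2rM))$ calls. $\square$

We next apply the theorem to (2) and to the symmetric cone linear program $\max\{b^Ty:c-\sum_iy_ia_i\succeq0\}$ studied in [6]. Given $d\in\mathbb V$ with $b_i=\langle a_i,d\rangle$ for all $i$, this program reads

$$\tau^*=\max\big\{\langle d,x\rangle:\ x\in\mathbb L,\ c-x\succeq0\big\}. \tag{13}$$

**Corollary 4.1** *Let $\varepsilon,\delta\in(0,1]$.*

**(a)** *Problem (2) can be solved deterministically with $O\big((r/\varepsilon)^{1/3}\ln^5(2r/\varepsilon)\big)$ calls.*

**(b)** *Suppose that we know $\rho>0$ such that (13) has an optimal solution $x^*$ with $c-x^*\preceq\rho e$. Suppose also that we know an interval of length $\Delta_0>0$ containing $\tau^*$. Then $O\big((r/\varepsilon)^{1/3}\ln^4(2r/\varepsilon)\ln(2/\delta)\big)$ calls suffice to find $x\in\mathbb L$ with*

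$$c-x\succeq-\varepsilon\rho e,\qquad\langle d,x\rangle\ge\tau^*-\delta\Delta_0.$$

**Proof.** By a *test* we mean a run of Algorithm 3.1 on a subspace $E(\mathbb L\times\mathbb R)$, simulated by Lemma 2.2. We abort it if it exceeds the bound of Theorem 4.1 or if some $w^k$ leaves the interior of the cone. A test *succeeds* if it returns an interior point. It must succeed when the subspace satisfies the hypothesis of (1).

(a) Let $\omega$ be the minimum in (2). For $\tau>0$, test the map

$$E(x,t)=\big(t\tau e+(tc-x),\ t\tau e-(tc-x)\big)\in\mathbb V\times\mathbb V$$

with $M=7/\varepsilon$. If $E(x,t)\succ0$, then $t>0$ and $\|c-x/t\|_\infty<\tau$. If $x$ is optimal, the eigenvalues of $E(x,1)$ lie in $[\tau-\omega,\tau+\omega]$. So the test succeeds whenever $\tau\ge(1+\varepsilon/3)\omega$.

The orthogonal projection of $c$ onto $\mathbb L$ has a residual of spectral norm $\tau_0\in[\omega,\sqrt r\,\omega]$. We may assume $\tau_0>0$. Let $\tau_j=(1+\varepsilon/3)^{-j}\tau_0$, and note that a test with $\tau_j\le\tau_0/\sqrt r$ must fail. Bisection on $j$ uses $O(\ln(2r/\varepsilon))$ tests and finds a point with residual at most $\tau_j$, for some $j$ such that the test at $\tau_{j+1}$ fails. Then $\tau_j<(1+\varepsilon/3)^2\omega\le(1+\varepsilon)\omega$.

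(b) We maintain numbers $\bar\tau\ge\tau^*$ and $\Delta>0$. Initially $\bar\tau$ is the right endpoint of the interval and $\Delta=3\Delta_0$. Put $\tau=\bar\tau-2\Delta/3$, and test the map

$$E(x,t)=\Big(tc-x+t\varepsilon\rho e,\ \frac\rho\Delta\big(\langle d,x\rangle-t\tau\big),\ \rho t\Big)\in\mathbb V\times\mathbb R\times\mathbb R$$

with $M=6/\varepsilon$. If $\tau^*\ge\bar\tau-\Delta/3$, the eigenvalues of $E(x^*,1)$ lie in $[\varepsilon\rho/3,2\rho]$, so the test succeeds. In particular, the first test succeeds.

After a success, store $x/t$. It satisfies the relaxed constraint and has objective value greater than $\tau$. After a failure, replace $\bar\tau$ by $\bar\tau-\Delta/3$. In both cases, replace $\Delta$ by $2\Delta/3$. The stored point always has value at least $\bar\tau-\Delta\ge\tau^*-\Delta$, so $O(\ln(2/\delta))$ tests suffice. $\square$

## 5 A lower bound for deterministic Newton-type methods

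Fix a Jordan frame $\{c_1,\dots,c_r\}$ and identify its span with $\mathbb R^r$. The $c_j$ become the unit vectors, $e$ becomes the all-ones vector, and $\succeq$ becomes the componentwise order. All subspaces $\mathbb L$ constructed below lie in this span. For them, the answer (3) depends only on the restriction of the quadratic function to $\mathbb R^r$. So we may regard a call as a pair $(D,g)$, where $D$ is a positive definite $r\times r$ matrix, not necessarily diagonal, and $g\in\mathbb R^r$. We write $\|x\|_D^2=\langle x,Dx\rangle$.

The adversary will maintain a positive vector that can still be placed in $\mathbb L$. At each call it reveals a distorted copy of this vector, with one very negative coordinate. The distortion must be orthogonal to a given subspace without spreading much to other coordinates. For this we use the reweighting lemma of Cohen et al. [8], of which we include a short proof.

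**Lemma 5.1** *Let $\mathbb W\subseteq\mathbb R^r$ be a subspace of dimension at most $d$, let $F\subseteq\{1,\dots,r\}$, and let $\alpha>0$. There is a diagonal matrix $\Omega$ with entries in $[0,1]$ such that:*

**(a)** *$\Omega_{jj}=0$ for $j\notin F$, and $\Omega_{jj}=1$ for all but at most $d/\alpha$ indices $j\in F$;*

**(b)** *the orthogonal projector $P$ onto $\Omega\mathbb W$ satisfies $|P_{ij}|\le\alpha$ for all $i,j$.*

**Proof.** Write $\mathbb W$ as the range of an $r\times d$ matrix with rows $q_j^T$. For $\delta>0$, consider the vectors $w\in[0,1]^r$ supported on $F$ for which

$$\tau_j(w):=w_j\,q_j^T\Big(\delta I+\sum_kw_kq_kq_k^T\Big)^{-1}q_j\le\alpha\qquad\forall\,j.$$

They form a compact set containing $0$. Choose one that maximizes $\sum_jw_j$. Increasing $w_j$ does not increase $\tau_k$ for $k\ne j$. Hence $\tau_j(w)=\alpha$ whenever $j\in F$ and $w_j<1$. Since $\sum_j\tau_j(w)\le d$, there are at most $d/\alpha$ such indices.

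The constraints say that $w_j(q_j^Tu)^2\le\alpha\big(\delta\|u\|^2+\sum_kw_k(q_k^Tu)^2\big)$ for all $u$. Let $\delta\to0$ along a sequence for which $w$ converges, and put $\Omega_{jj}=\sqrt{w_j}$ for the limit. Then (a) holds, and $x_j^2\le\alpha\|x\|^2$ for all $x\in\Omega\mathbb W$. Thus $P_{jj}\le\alpha$, and $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\alpha$. $\square$

In the next two statements, $T$ and $b$ are positive integers and $a$ and $R$ are real numbers such that

$$a\ge\frac14,\qquad abT\le\frac r{1000},\qquad0<R\le\frac{a\sqrt b}8. \tag{14}$$

In particular, $b\le r/250$ and $T\le r/250$. The following lemma provides one move of the adversary.

**Lemma 5.2** *Assume (14). Let $D$ be positive definite, let $\mathbb W\subseteq\mathbb R^r$ be a subspace of dimension at most $3T$, and let $F$ be a set of at least $3r/4$ indices. Then there are $i\in F$, $\vartheta\in[0,1]$ and vectors $\xi,v\in\mathbb W^\perp$ supported on $F$ such that:*

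**(a)** *$-1/4\le\xi_j\le a+1/4$ for all $j$, and $|\xi_i|\le1/4$;*

**(b)** *$\xi=\xi'+\xi''$ with $\|\xi'\|_1\le2ab$ and $\|\xi''\|^2\le ab$;*

**(c)** $R\|v-c_i\|_\infty\le1/2$;

**(d)** *the vector $\omega=\vartheta\xi-Rv$ satisfies $\langle\omega,D(\xi-\omega)\rangle=0$.*

**Proof.** Apply Lemma 5.1 with $d=3T$ and $\alpha=30T/r$, and put $\Pi=\Omega(I-P)$. Every vector $\Pi z$ is supported on $F$. It lies in $\mathbb W^\perp$, because $\langle\Pi z,w\rangle=\langle(I-P)z,\Omega w\rangle=0$ for $w\in\mathbb W$.

Let $u^j=c_j-e/r$. Then $\sum_ju^j=0$ and $\|u^j\|_1\le2$. If $\Omega_{jj}=1$, then

$$\|\Pi u^j-c_j\|_\infty=\|\Omega(e/r+Pu^j)\|_\infty\le3\alpha<1. \tag{15}$$

All but at most $r/10$ indices of $F$ are of this kind. In particular, $G:=\frac1r\sum_j\|\Pi u^j\|_D^2$ is positive.

Let $B$ be a uniformly random set of $b$ indices, and put $z=a\sum_{j\in B}u^j$. Since $\sum_ju^j=0$, every quadratic form $q$ satisfies

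$$\mathbb E\,q(z)=\frac{\sigma^2}r\sum_jq(u^j),\qquad\text{where}\quad\sigma^2=\frac{a^2b(r-b)}{r-1}\in\Big[\frac{a^2b}2,\ a^2b\Big].$$

Also $\sum_j\|Pu^j\|^2\le\mathrm{Tr}\,P\le3T$. So the random variables

$$X=\frac{\|\Pi z\|_D^2}{\sigma^2G},\qquad Y=\frac{r\|Pz\|^2}{3T\sigma^2}$$

have $\mathbb EX=1$ and $\mathbb EY\le1$. Fix a set $B$ for which $2X\ge1+Y$, and multiply $z$ by $(2X)^{-1/2}\le1$. With this new $z$, put $\xi=\Pi z$. By (14),

$$\|\xi\|_D^2=\frac{\sigma^2G}2\ge16R^2G,\qquad\|Pz\|^2\le\frac{3T\sigma^2}r\le ab,\qquad\|z\|_1\le2ab. \tag{16}$$

At most $r/4$ indices have $\|\Pi u^j\|_D^2>4G$. Since $3r/4>r/10+r/4+b$, there is $i\in F\setminus B$ with $\Omega_{ii}=1$ and $\|\Pi u^i\|_D^2\le4G$. Put $v=\Pi u^i$.

(a) We have $-ab/r\le z_j\le a$ for all $j$, and $|z_i|\le ab/r$. Moreover, $\|Pz\|_\infty\le2\alpha ab$. The claim follows because $3\alpha ab=90abT/r\le1/4$.

(b) Take $\xi'=\Omega z$ and $\xi''=-\Omega Pz$, and use (16).

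(c) This follows from (15), since $R\le ab$.

(d) The required identity is equivalent to $N(\vartheta)=\|\xi\|_D/2$, where $N(\vartheta):=\|(\vartheta-\frac12)\xi-Rv\|_D$. By (16), $N(1/2)=R\|v\|_D\le\|\xi\|_D/2$. By the triangle inequality, $N(0)+N(1)\ge\|\xi\|_D$. So a suitable $\vartheta\in[0,1]$ exists by continuity. $\square$

We now repeat this move. As in partial coloring arguments [20, 22], we freeze the coordinates that have moved too far and keep the increments orthogonal to the gradient of a potential.

**Proposition 5.1** *Assume (14). Any $T$ successive calls can be answered in such a way that, at the end, there are vectors $\zeta,\eta^1,\dots,\eta^T\in\mathbb R^r$, a set $F$ of at least $3r/4$ indices, and distinct indices $i_1,\dots,i_T\notin F$ with the following properties.*

**(a)** *All answers are correct both for $\mathbb L^-=\mathrm{span}\{\eta^1,\dots,\eta^T\}$ and for $\mathbb L^+=\mathbb L^-+\mathbb R\zeta$.*

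**(b)** $\frac12e\preceq\zeta\preceq(\frac32+a)e$.

**(c)** *$0\le(\eta^t+Rc_{i_t})_j\le2$ for all $t$ and all $j\in F\cup\{i_1,\dots,i_T\}$.*

**Proof.** Let $\zeta^0=e$, $F_0=\{1,\dots,r\}$ and

$$\Psi(x)=\sum_{j=1}^r\Big(\sqrt{1+(x_j-1)^2}-1\Big).$$

When call number $t$, say $(D_t,g^t)$, arrives, let $\mathbb W_t$ be the span of

$$g^t,\qquad D_t\zeta^{t-1},\qquad\nabla\Psi(\zeta^{t-1}),\qquad D_t\eta^l\ \text{ and }\ s^l\quad(l<t),$$

where the $s^l$ are the earlier residuals, defined below. Its dimension is at most $2t+1\le3T$. Apply Lemma 5.2 to $D_t$, $\mathbb W_t$ and $F_{t-1}$, obtaining $i_t,\vartheta,\xi,v$ and $\omega$. Set

$$\zeta^t=\zeta^{t-1}+\xi,\qquad\eta^t=\zeta^{t-1}+\omega,\qquad F_t=\big\{j\in F_{t-1}\setminus\{i_t\}:|\zeta^t_j-1|\le1/4\big\}.$$

Answer the call with the solution $h^t$ of (3) for the subspace $\mathrm{span}\{\eta^1,\dots,\eta^t\}$, and let $s^t=g^t-D_th^t$. At the end, put $\zeta=\zeta^T$ and $F=F_T$.

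We first check that $|F_t|\ge3r/4$, so that the construction can continue. We have $\|\nabla\Psi\|_\infty\le1$ and $\nabla^2\Psi\preceq I$. Since $\xi\perp\nabla\Psi(\zeta^{t-1})$, Lemma 5.2(b) gives

$$\Psi(\zeta^t)-\Psi(\zeta^{t-1})\le\|\xi'\|_1+\langle\nabla\Psi(\zeta^{t-1}),\xi''\rangle+\tfrac12\|\xi''\|^2\le2\|\xi'\|_1+\tfrac12\|\xi''\|^2\le5ab.$$

Hence $\Psi(\zeta^t)\le r/200$. A coordinate never changes after it leaves the sets $F_t$, and a coordinate with $|\zeta^t_j-1|>1/4$ contributes more than $1/33$ to $\Psi$. So $r-|F_t|\le33r/200+T\le r/4$.

(a) By construction, $s^t\perp\eta^1,\dots,\eta^t$. We claim that also $s^t\perp\zeta^t$. Write $h^t=u+\beta(\zeta^{t-1}+\omega)$ with $u\in\mathrm{span}\{\eta^l:l<t\}$. The vector $\zeta^t-\eta^t=\xi-\omega$ lies in $\mathbb W_t^\perp$, so it is orthogonal to $g^t$, $D_tu$ and $D_t\zeta^{t-1}$. By Lemma 5.2(d),

$$\langle s^t,\zeta^t\rangle=\langle s^t,\xi-\omega\rangle=-\beta\langle D_t\omega,\xi-\omega\rangle=0.$$

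The vectors $\xi$ and $\omega$ of all later rounds are orthogonal to $s^t$. Hence so are all later $\zeta^l$ and $\eta^l$. Thus $h^t\in\mathbb L^-$ and $g^t-D_th^t\perp\mathbb L^+$, which proves (a).

(b) Coordinate $j$ changes in round $t$ only if $j\in F_{t-1}$, and then $\zeta^{t-1}_j\in[3/4,5/4]$. Now use Lemma 5.2(a).

(c) Let $j\in F\cup\{i_1,\dots,i_T\}$. We claim that $\zeta^t_j\in[1/2,3/2]$ for every $t$. This is clear while $j\in F_t$. If $j=i_l$, the coordinate moves by at most $1/4$ in round $l$ and is fixed afterwards, which proves the claim. Since

$$\eta^t+Rc_{i_t}=(1-\vartheta)\zeta^{t-1}+\vartheta\zeta^t-R(v-c_{i_t}),$$

the result follows from Lemma 5.2(c). $\square$

This leads to the second main result.

**Theorem 5.1** *Let $\mathcal K$ be any symmetric cone of rank $r$, let $M\ge4$, and put*

$$T=\Big\lfloor\tfrac1{250}\min\big\{(rM)^{1/3},\sqrt r\big\}\Big\rfloor.$$

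**(a)** *No deterministic Newton-type method can decide with at most $T$ calls whether $\mathbb L\cap\mathrm{int}(\mathcal K)=\emptyset$ or $\mathbb L$ satisfies the hypothesis of (1), given that one of the two holds.*

**(b)** *$\mathcal N(\mathcal K,M)\ge T$. Consequently, (4) holds.*

**Proof.** We may assume $T\ge1$. Put

$$R=3T,\qquad a=\min\{M/8,\ 24T\},\qquad b=\big\lceil(24T/a)^2\big\rceil\le2(24T/a)^2.$$

Then $a\ge1/2$, $R\le a\sqrt b/8$, and

$$abT\le\frac{1152\,T^3}a=\max\Big\{\frac{9216\,T^3}M,\ 48T^2\Big\}\le\frac r{1000}.$$

So Proposition 5.1 applies. The subspace $\mathbb L^+$ satisfies the hypothesis of (1), because $e\preceq2\zeta\preceq(3+M/4)e\preceq Me$.

We show that $\mathbb L^-$ contains no interior point of $\mathcal K$. Pick $i_0\in F$. Define a vector $n\in\mathbb R^T$ and a $T\times T$ matrix $N$ by

$$n_t=\eta^t_{i_0},\qquad N_{tl}=(\eta^t+Rc_{i_t})_{i_l}.$$

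Their entries lie in $[0,2]$, so the row sums of $N$ are at most $2T<R$. By the Neumann series, $y=(RI-N)^{-1}n$ is nonnegative. The nonzero vector $\bar y=c_{i_0}+\sum_ly_lc_{i_l}\in\mathcal K$ satisfies

$$\langle\bar y,\eta^t\rangle=n_t+(Ny)_t-Ry_t=0\qquad\forall\,t.$$

Hence $\bar y\perp\mathbb L^-$, and $\mathbb L^-\cap\mathrm{int}(\mathcal K)=\emptyset$.

(a) Answer the calls of the method by Proposition 5.1, adding arbitrary calls if it makes fewer than $T$. It receives the same answers on $\mathbb L^-$ and $\mathbb L^+$, so it errs on one of them.

(b) Suppose that a method solves (1) with at most $T-1$ calls. Run it for at most $T-1$ calls. If it returns a point $x\succ0$, make one more call, with $(\mathcal D,g)=(I,x)$, to check whether $x\in\mathbb L$. This decides the question in (a) with at most $T$ calls, which is impossible. The upper bounds in (4) are Theorem 4.1 and Proposition 2.1. $\square$

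**Corollary 5.1** *Let $0<\varepsilon\le1/2$. For every symmetric cone of rank $r$, a deterministic Newton-type method for problem (2) needs at least $\lfloor\frac1{250}\min\{(2r/\varepsilon)^{1/3},\sqrt r\}\rfloor$ calls in the worst case. The order $\min\{(r/\varepsilon)^{1/3},\sqrt r\}$ is attained up to a factor $O(\ln^5(2r/\varepsilon))$.*

**Proof.** Let $M=2/\varepsilon$ and $c=e$. Under the hypothesis of (1), the point $2x^*/(M+1)$ shows that the minimum in (2) is at most $(M-1)/(M+1)$. Since $(1+\varepsilon)(M-1)/(M+1)<1$, any solution of (2) also solves (1). Now apply Theorem 5.1(b). For the upper bound, use Corollary 4.1(a), or carry out its tests by Proposition 2.1, whichever is cheaper. $\square$

The same adversary applies to other norms. For fixed $p>2$, the algorithm of [1] solves $\ell_p$ regression with $\tilde O(r^{(p-2)/(3p-2)})$ weighted least squares problems. The next result shows that this exponent cannot be lowered in our model.

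**Proposition 5.2** *Let $2<p<\infty$. Suppose that a deterministic Newton-type method returns, for every subspace $\mathbb L\subseteq\mathbb V$, a point $x\in\mathbb L$ with $\|e-x\|_p\le\frac32\min_{u\in\mathbb L}\|e-u\|_p$. Then it needs at least $\lfloor10^{-6}r^{(p-2)/(3p-2)}\rfloor$ calls in the worst case.*

**Proof.** Let $T$ be the stated number, assume $T\ge1$, and suppose that $T$ calls suffice. Apply Proposition 5.1 with

$$a=\frac14,\qquad b=\Big\lfloor\frac r{250T}\Big\rfloor,\qquad R=\frac{\sqrt b}{32}\ge10^{-3}\sqrt{r/T}.$$

Put $S=T^{1-1/p}r^{1/p}$. The choice of $T$ gives $T\le S\le10^{-6}\sqrt{r/T}\le R/1000$.

The output is the same for $\mathbb L^-$ and $\mathbb L^+$, so it has the form $x=\sum_t\beta_t\eta^t$. Since $\|e-\frac89\zeta\|_\infty\le\frac59$, it satisfies $\|e-x\|_p\le\frac56r^{1/p}$. Proposition 5.1(c) and Hölder's inequality give

$$(R-2T)\|\beta\|_1\le\sum_{l=1}^T|x_{i_l}|\le T+T^{1-1/p}\|e-x\|_p\le2S.$$

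Thus $\|\beta\|_1\le1/100$, and $|x_j|\le1/50$ for all $j\in F$. But then

$$\|e-x\|_p\ge\frac{49}{50}\Big(\frac{3r}4\Big)^{1/p}>\frac56r^{1/p},$$

a contradiction. $\square$

## 6 Conclusions and final remarks

We have determined, up to logarithmic factors, how many Newton systems a deterministic Newton-type method needs for problem (1) with $M\ge4$ and for problem (2) with $\varepsilon\le1/2$. The answers are $\min\{(rM)^{1/3},\sqrt r\}$ and $\min\{(r/\varepsilon)^{1/3},\sqrt r\}$. They depend on the cone only through its rank. An exponential penalty therefore improves on the interior point bound by a power of $r$ when $M\le r^{1/2-\delta}$ for a fixed $\delta>0$. For $M\ge\sqrt r$, no method in the model improves on it by more than a factor $O(\ln(2M))$.

The results have several limitations. They count Newton systems in exact arithmetic and say nothing about rounding errors or practical performance. They concern Algorithm 3.1 and give no Newton bound for the unmodified multiplier method of [6]. A polylogarithmic gap also remains in (4).

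The lower bound does not cover randomized methods, or methods that read the entries of a basis of $\mathbb L$. The subspaces constructed in Section 5 have small dimension, so they are not hard for algorithms such as [16, 19], which obtain leverage scores by those means. Whether randomization can lower the worst-case order in (4), when $\dim\mathbb L$ is unrestricted, is not settled here.
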